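# Multigrid Temporal Difference Learning for Optimal Stopping on Arbitrary Markov Chains

Claude

*Autonomous unpublished manuscript*

**Key Words:** Multigrid, temporal difference learning, optimal stopping, hitting times.

## Abstract

We give a multigrid temporal difference algorithm that learns the optimal value function of a stopping problem from one trajectory of an unknown finite Markov chain. Its running time is linear in its sample budget, and it stores logarithmically many numbers per state. On every irreducible chain it reaches uniform accuracy $\varepsilon$ within $\tilde O(N(\varepsilon)+\tau^{1+o(1)})$ transitions. Here $N(\varepsilon)$ is a variance-to-gap ratio of the instance and $\tau$ is the maximal hitting time. The horizon enters only through $N(\varepsilon)$ and logarithms. Under Gaussian noise, we prove a local lower bound of order $N(\varepsilon)+\tau$ for every instance. When the model is known, the same scheme solves any discounted stopping problem in nearly linear time.

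## 1. Introduction

Temporal difference (TD) learning is cheap per sample, but it can be very slow when the horizon $H=1/(1-\gamma)$ is long. Least-squares methods such as LSTD (Boyan, 2002) need fewer samples, but maintain a matrix. Ziv and Shimkin (2005) proposed multigrid as a way to obtain both advantages. They proved convergence of one multigrid TD algorithm and observed a large speedup on a random walk. They left open how to obtain the hierarchy when the model is unknown, and how to prove performance bounds for the nonsymmetric systems of reinforcement learning.

We answer both questions for lookup-table representations, and carry the answer from policy evaluation to a control problem. That problem is optimal stopping, which can be learned from a single uncontrolled trajectory (Tsitsiklis & Van Roy, 1999) and contains policy evaluation as a special case. Our main result, Theorem 3, shows that it can be learned at TD cost with a nearly optimal number of samples, instance by instance. No reversibility, geometry or mixing condition is needed.

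The algorithm has three parts.

1. A continuation scheme reduces stopping to a polylogarithmic number of linear evaluation problems. Each needs only modest relative accuracy.
2. A multigrid cycle solves an evaluation problem roughly. It ranks the states at random and bootstraps each state from the next coarser state visited, so it needs no setup phase.
3. A W-shaped recursion of residual corrections brings the error at every state down to the worst-state asymptotic error of LSTD, up to a constant.

Earlier finite-sample guarantees carry powers of the horizon. For evaluation, Khamaru et al. (2021a) attain the instance-optimal error with a generative model, once the number of samples per state exceeds a power of $H$. They ask whether this threshold can be relaxed. Related results hold in a weighted Euclidean norm (Li, Lan & Pananjady, 2023) and for control (Khamaru et al., 2021b). On a single trajectory with smallest stationary probability $q_{\min}$, Peng (2026a, 2026b) obtains worst-case bounds of order $H^3/(q_{\min}\varepsilon^2)$ for TD and $H^4/(q_{\min}\varepsilon^2)$ for Q-learning, plus a hitting-time term. For stopping, the matrix-based methods of Yu and Bertsekas (2007) and Chen et al. (2020) have asymptotic guarantees and quadratic memory. With a known model, nearly linear time was obtained for the symmetric obstacle problem by Chen, Peng and Wang (2021).

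Several ingredients are borrowed. Ending random walks at states that are already solved is due to Qian and Sapatnekar (2006). Random orderings are used by Matthews (1988) for cover times and by Kyng and Sachdeva (2016) for elimination. Our coarsest level is a loop estimator (Dai & Walter, 2021), and sampled residual correction goes back to Halton (1962). The exponential penalty appears in entropy-regularized stopping (Dong, 2024). The stability of Newton's method for exponentials is exploited by Bach (2010) and Cohen et al. (2017). Our contribution is the combined algorithm and its bounds, which hold uniformly over chains and discount factors.

Section 2 collects facts on Markov chains and hierarchical bases. Section 3 defines the problem and proves the lower bound. Section 4 treats the known model, and Section 5 presents and analyzes the learning algorithms. Examples and remarks follow in Sections 6 and 7.

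## 2. Markov Chain and Multigrid Basics

Let $(s_t)$ be an irreducible chain on $n\ge2$ states, with transition matrix $P$ and stationary distribution $q$. Let $\tau$ be the largest expected time to hit one state from another. Then $1/q(x)\le\tau+1\le2\tau$, and so $n\le2\tau$. All upper bounds hold for every initial state. The results of this section remain valid if $\tau$ is replaced by a larger number.

Products and inequalities of functions are pointwise. We write $\langle u,w\rangle=\sum_xq(x)u(x)w(x)$ and $\bar u=\langle1,u\rangle$. A star on a matrix denotes the adjoint for this inner product, so $P^*$ is the reversed chain. Put $\chi_x=\mathbf 1_x/q(x)$, and define the *local time* $\mathcal L_t(x)=\sum_{i<t}\chi_x(s_i)$.

**Lemma 1.** *For every state $x$ and almost surely finite stopping time $S$,*

$$\mathbb E\,e^{(S/2-\mathcal L_S(x))/\tau}\le2,\qquad \mathbb E\,e^{(\mathcal L_S(x)/2-S)/\tau}\le2,\qquad \mathbb E\,\mathcal L_S(x)\le \mathbb ES+\tau .$$

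*Moreover, $\mathbb ES\le2\,\mathbb E\min_x\mathcal L_S(x)+2\tau\ln 2n$.*

**Proof.** Let $\psi(s)\in[0,\tau]$ be the expected time to hit $x$ from $s$. Then $\psi-P\psi=1-\chi_x$. Hence $\psi(s_t)+t-\mathcal L_t(x)$ is a martingale, which gives the third bound.

For $\phi=\tau+\psi\in[\tau,2\tau]$ we have $P\phi/\phi\le\exp(\chi_x/\tau-1/(2\tau))$. Thus $\phi(s_t)e^{(t/2-\mathcal L_t(x))/\tau}$ is a nonnegative supermartingale, which gives the first bound. The choice $\phi=2\tau-\psi$ gives the second.

Summing the first bound over $x$ and applying Jensen's inequality yields $\mathbb E\max_x(S/2-\mathcal L_S(x))\le\tau\ln2n$, and the last claim follows. □

In particular, the expected local time at one state before another is hit is at most $2\tau$.

An *evaluation problem* consists of known discounts $\beta(x)\in[0,\gamma]$, with $\gamma<1$, and observed rewards $g_t$ of finite variance. Given the past, the law of $(g_t,s_{t+1})$ depends only on $s_t$. With $A=I-\operatorname{diag}(\beta)P$, the value function $v$ solves $(Av)(x)=\mathbb E[g_t\mid s_t=x]$. Its noise and *noise profile* are

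$$\eta_t=g_t+\beta(s_t)v(s_{t+1})-v(s_t),\qquad \rho(x)=\mathbb E[\eta_t^2\mid s_t=x].$$

Define the Green function $G(x,y)=A^{-1}(x,y)/q(y)$, with columns $G_y=G(\cdot,y)$ and largest entry $G_{\max}$. Put $\kappa=\langle1,1-\beta\rangle$ and

$$\Gamma u(x)=\operatorname{Var}\big(\beta(x)u(s_{t+1})\mid s_t=x\big),$$

$$V(\rho)=\max_s\sum_yq(y)\rho(y)G(s,y)^2,\qquad F\rho=\sum_yq(y)\rho(y)\,\Gamma G_y .$$

The number $V(\rho)$ is the largest asymptotic variance of tabular LSTD over the states. The operator $F$ describes the extra noise caused by bootstrapping from a noisy estimate.

For a positive semidefinite quadratic form $Q$, let $Q_{\max}=\max_yQ(G_y)$. Since $u=\sum_yq(y)(Au)(y)G_y$, the triangle inequality gives

$$Q(u)\le Q_{\max}\langle1,|Au|\rangle^2. \tag{1}$$

**Lemma 2.** *For all functions $u$ and $\rho\ge0$ and all states $y$:*

*(a) $\Gamma u\le2uAu-A(u^2)$ and $\overline{\Gamma u}\le2\langle u,Au\rangle$.*

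*(b) $\overline{\Gamma G_y}\le4\tau$ and $1/\kappa\le G(y,y)\le1/\kappa+2\tau$.*

*(c) $V(F\rho)\le32\tau V(\rho)$ and $G_{\max}^2\,\bar\rho\le64\tau^2V(\rho)$.*

*(d) $V(\Gamma u)\le16\tau\,\|A^{-1}|Au|\|_\infty^2$.*

**Proof.** Both $A$ and $A^*$ have the form $I-B$ with $B$ substochastic. For any such $B$,

$$\big[2u(I-B)u-(I-B)(u^2)\big](x)\ \ge\ \sum_yB(x,y)(u(y)-u(x))^2 . \tag{2}$$

For $B=\operatorname{diag}(\beta)P$ the right side is at least $\Gamma u(x)$. Together with $A^*1\ge0$, this proves (a).

First-passage decompositions for $A$ and $A^*$ give $G(x,y)\le\min\{G(x,x),G(y,y)\}$. Splitting a path from $y$ at its first visit to $x$ gives $G(y,y)\le2\tau+G(x,y)$. Since $(I-P)G_y\le AG_y=\chi_y$,

$$\overline{\Gamma G_y}\le2\langle G_y-\min G_y,(I-P)G_y\rangle\le4\tau .$$

Also $\langle A^*1,G_y\rangle=1$ and $\langle A^*1,1\rangle=\kappa$, so $\min G_y\le1/\kappa\le G(y,y)$. This proves (b).

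For (c) and (d), write $U=\|A^{-1}|Au|\|_\infty\ge\|u\|_\infty$.

*Case $G_{\max}>8\tau$.* Let $G_{\max}=G(y,y)$. For all $x$ and $z$,

$$G(x,z)\ge G(z,z)-2\tau\ge G(z,y)-2\tau\ge G_{\max}-4\tau\ge G_{\max}/2.$$

Hence $G_{\max}^2\bar\rho\le4V(\rho)$, and $V(F\rho)\le G_{\max}^2\cdot4\tau\bar\rho\le16\tau V(\rho)$. By (1) and (b),

$$V(\Gamma u)\le G_{\max}^2\cdot4\tau\langle1,|Au|\rangle^2\le16\tau U^2.$$

*Case $G_{\max}\le8\tau$.* By (a), $V(\Gamma u)\le G_{\max}\|A^{-1}\Gamma u\|_\infty\le2G_{\max}U^2$, which gives (d). The second part of (c) follows from $V(\rho)\ge q(x)\rho(x)G(x,x)^2\ge\rho(x)$.

For the first part, fix $s$ and let $\phi=G(s,\cdot)$, so that $A^*\phi=\chi_s$. By (2), the function $w=2\phi A^*\phi-A^*(\phi^2)$ is nonnegative. It satisfies $w\ge-A^*(\phi^2)$ and $\bar w\le2G_{\max}$. By (a),

$$\langle\phi^2,\Gamma G_y\rangle\le2G(s,y)^2G(y,y)+\langle w,G_y^2\rangle .$$

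Multiply by $q(y)\rho(y)$ and sum over $y$. This gives $\langle\phi^2,F\rho\rangle\le4G_{\max}V(\rho)\le32\tau V(\rho)$. □

### 2.1 The hierarchical basis

An ordering $x_1,\dots,x_n$ of the states defines nested grids $\mathcal C_k=\{x_1,\dots,x_k\}$. Let $G^{(k)}$ be the Green function of the restriction of $A$ to the complement of $\mathcal C_{k-1}$, extended by zero. Set

$$c_k=1/G^{(k)}(x_k,x_k)\le1,\qquad h_k=c_k\,G^{(k)}(\cdot,x_k).$$

In the language of algebraic multigrid, $h_k$ is the ideal interpolation from $\mathcal C_k$ of the unit vector at $x_k$. The algorithm never computes it.

We have $h_k(x_k)=1$ and $h_k=0$ on $\mathcal C_{k-1}$. Also $Ah_k=c_k\chi_{x_k}$ off $\mathcal C_{k-1}$, $Ah_k\le0$ on $\mathcal C_{k-1}$, and $\langle1,Ah_k\rangle\ge0$. Therefore

$$\langle h_k,Ah_k\rangle=c_k,\qquad\langle1,|Ah_k|\rangle\le2c_k. \tag{3}$$

Let $\pi_k(x)$ be the probability that the reversed chain, started at $x$, first meets $\mathcal C_k$ at $x_k$. A first-passage decomposition for $A^*$ gives

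$$c_k\,G^{(k)}(x_k,x)\le\pi_k(x). \tag{4}$$

For $k\ge2$, inequality (4) also holds for the undiscounted chain, $\beta\equiv1$.

## 3. Optimal Stopping and Its Sample Complexity

In state $s_t$ one may stop and collect a known payoff $f(s_t)$, or collect $g_t$ and continue. The discount factor is $\gamma\in(0,1)$. Let $r(x)=\mathbb E[g_t\mid s_t=x]$, and let $R$ be a known bound on $|r|$ and $|f|$. The learner sees one uninterrupted trajectory and knows neither $P$ nor $r$.

Put $A_0=I-\gamma P$. The optimal value function satisfies

$$v^\star=\max\{f,\ r+\gamma Pv^\star\}.$$

It is the least function $w$ with $w\ge f$ and $A_0w\ge r$, and $|v^\star|\le RH$.

A uniform estimate of $v^\star$ also gives a good policy. If $\|\hat v-v^\star\|_\infty\le\varepsilon$, stop as soon as $f\ge\hat v-\varepsilon$. This rule continues only where continuing is optimal, and stops only where $f\ge v^\star-2\varepsilon$. It therefore loses at most $2\varepsilon$.

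Consider an initial state $s$ and a possibly randomized stopping time $\nu\le\infty$ of the state sequence. Let $\Delta$ be the amount by which its value falls short of $v^\star(s)$, and let

$$D(x)=\mathbb E_s\sum_{t<\nu}\gamma^t\mathbf 1\{s_t=x\},\qquad\sigma^2(x)=\operatorname{Var}\big(g_t+\gamma v^\star(s_{t+1})\mid s_t=x\big).$$

We measure the difficulty of the instance by

$$N(\varepsilon)=\sup_{s,\nu}\ \frac{\sum_xD(x)^2\sigma^2(x)/q(x)}{(\varepsilon+\Delta)^2}. \tag{5}$$

No uniqueness of the optimal rule is assumed. If never stopping is optimal, then $N(\varepsilon)=V(\sigma^2)/\varepsilon^2$ with $\beta\equiv\gamma$, which is the sample size suggested by the asymptotics of LSTD.

Any parameters $(P,\gamma,r,f,\sigma)$ are realized by a *Gaussian instance*. Its rewards are $r(s_t)+\gamma(Pv^\star)(s_t)-\gamma v^\star(s_{t+1})$ plus independent $\mathcal N(0,\sigma^2(s_t))$ noise. The following bound uses the two-point notion of local difficulty, as in Khamaru et al. (2021a).

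**Theorem 1.** *Fix a Gaussian instance and $\varepsilon>0$, and let $T<(N(\varepsilon)+\tau)/29$. There are an initial state and a function $h$ with the following property. No estimator of $v^\star$ that uses $T$ transitions has uniform error at most $\varepsilon$ with probability at least $3/4$ on both the given instance and the instance with rewards $g_t+h(s_t)$.*

**Proof.** It suffices to move $v^\star$ by more than $2\varepsilon$ while moving the law of the data by less than $1/2$ in total variation.

Suppose $\tau>2T$. Then, from some initial state, some $x$ appears among $s_0,\dots,s_{T-1}$ with probability below $1/2$. Otherwise repeated trials would give $\tau\le2T$. Take $h$ to be a large multiple of $\mathbf 1_x$.

Suppose $\tau\le2T$. Then $N(\varepsilon)>9(T+\tau)$. Choose $s$ and $\nu$ for which the ratio in (5) exceeds $9(T+\tau)$, and call its numerator $\Sigma$. Put $h=3(\varepsilon+\Delta)D\sigma^2/(q\Sigma)$. The value of $\nu$ rises by $3(\varepsilon+\Delta)$, so $v^\star(s)$ rises by at least $3\varepsilon$. By Lemma 1, the relative entropy between the two laws is at most

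$$(T+\tau)\sum_{x:\,\sigma(x)>0}\frac{q(x)h(x)^2}{2\sigma^2(x)}=\frac{9(T+\tau)(\varepsilon+\Delta)^2}{2\Sigma}<\frac12 .$$

Pinsker's inequality completes the proof. □

## 4. Stopping with a Known Model

Policy iteration may need order $n$ linear solves, because the boundary of the stopping set can move by one state per iteration. We smooth the boundary instead. For $\mu>0$, let $v_\mu$ solve

$$A_0v=r+\frac\mu H\,e^{(f-v)/\mu}. \tag{6}$$

There is a unique solution, since the map sending $v$ to the solution $z$ of $z-\frac\mu He^{(f-z)/\mu}=r+\gamma Pv$ is a $\gamma$-contraction in the maximum norm.

If $u$ satisfies (6) with "$\ge$", then $u\ge v_\mu$, because a negative minimum of $u-v_\mu$ would violate that inequality. Likewise, "$\le$" implies $u\le v_\mu$.

Fix a precision floor $\varepsilon_0\in(0,RH]$, and set

$$\ell=\Big\lceil2\ln\frac{120RH}{\varepsilon_0}\Big\rceil,\qquad a=\frac1{20\ell},\qquad J=20\ell^2,\qquad\mu_j=\frac{3RH}{(1+a)^{j}}.$$

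Then $\ln(\mu_0/\mu_j)\le\ell$ for $j\le J$, and $44\ell\mu_J\le44\ell e^{-0.95\ell}\mu_0\le\varepsilon_0$. Table 1 takes one Newton step for (6) at each $\mu_j$.

**Table 1: Continuation for optimal stopping**

> Start with $u_0\equiv\mu_0/2$. In round $j=0,\dots,J-1$:
>
> 1. **Choose stopping probabilities:** $K=e^{(f-u_j)/\mu_j}/H$ and $p=K/(1+K)$.
> 2. **Evaluate:** compute an approximation $\tilde u$ to the solution $u_j^+$ of $u=p\,(u_j+\mu_j)+(1-p)(r+\gamma Pu)$.
> 3. **Clip:** let $u_{j+1}$ be $\tilde u$ clipped to $[u_j-2\mu_j,\ u_j+2\mu_j]$.
>
> Return $u_J$.

**Lemma 3.** *For $\mu\le\mu_0$, we have $v^\star-\mu\ln(\mu_0/\mu)\le v_\mu\le v^\star+\mu$. For $j<J$, we have $\|v_{\mu_j}-v_{\mu_{j+1}}\|_\infty\le\mu_{j+1}/20$.*

**Proof.** The function $v^\star+\mu$ satisfies (6) with "$\ge$", which gives the upper bound. At a positive maximum of $f-v_\mu$ we have $A_0v_\mu-r\le A_0f-r\le3R$. By (6), it follows that $f-v_\mu\le\mu\ln(\mu_0/\mu)$ everywhere. So $w=v_\mu+\mu\ln(\mu_0/\mu)$ satisfies $w\ge f$ and $A_0w\ge r$, and therefore $w\ge v^\star$.

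Now let $\mu=\mu_j$, $\mu'=\mu_{j+1}$ and $z=(f-v_\mu)/\mu\le\ell$. Substitute $v_\mu+c$, with $c$ constant, into equation (6) for $\mu'$. After multiplication by $H$, the two sides are

$$(1+a)\mu'e^z+c\qquad\text{and}\qquad\mu'e^{(1+a)z-c/\mu'}.$$

For $c=a\ell\mu'$ the first is at least the second. For $c=-a\mu'$ the reverse holds, since $(1+a)e^z-a\le e^{(1+a)z}$. Hence $-a\mu'\le v_{\mu'}-v_\mu\le a\ell\mu'$. □

Call round $j$ *accurate* if $\|\tilde u-u_j^+\|_\infty\le\mu_j/10$.

**Theorem 2.** *Let $\varepsilon\ge\varepsilon_0$. If every round with $44\ell\mu_j>\varepsilon$ is accurate, then $\|u_J-v^\star\|_\infty\le\varepsilon$.*

**Proof.** We show that, as long as all earlier rounds are accurate,

$$\|u_j-v_{\mu_j}\|_\infty\le\mu_j. \tag{7}$$

For $j=0$ this follows from Lemma 3 and $|v^\star|\le\mu_0/3$.

Assume (7), and write $\mu=\mu_j$ and $z=(u_j-v_\mu)/\mu$. Regarding $K$ as a diagonal matrix, step 2 reads $(A_0+K)u_j^+=r+K(u_j+\mu)$. Comparison with (6) gives

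$$(A_0+K)(v_\mu-u_j^+)=\mu K(e^z-1-z).$$

The matrix $(A_0+K)^{-1}K$ is nonnegative with row sums at most one. Since $|z|\le1$,

$$0\le v_\mu-u_j^+\le3\mu/4. \tag{8}$$

In an accurate round the clipping is therefore inactive. Lemma 3 then gives

$$\|u_{j+1}-v_{\mu_{j+1}}\|_\infty\le0.85\mu_j+0.05\mu_{j+1}\le\mu_{j+1}.$$

Let $j\le J$ be the first index with $44\ell\mu_j\le\varepsilon$. By (7) and Lemma 3, $\|u_j-v^\star\|_\infty\le(\ell+1)\mu_j$. Clipping limits the total movement in the remaining rounds to $2\sum_{i\ge j}\mu_i\le(40\ell+2)\mu_j$. The two terms add up to at most $\varepsilon$. □

We combine this with a published solver. If $B\ge0$ has row sums at most $\gamma$, then $(I-B)u=b$ can be solved with high probability to uniform error $\zeta\|b\|_\infty$ in time $(n+\operatorname{nnz}B)\log^{O(1)}(nH/\zeta)$, where $\operatorname{nnz}$ counts nonzero entries (Cohen et al., 2018; Ahmadinejad et al., 2019). Step 2 has this form with $B=\gamma\operatorname{diag}(1-p)P$. This section did not use irreducibility.

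**Corollary 1.** *For every stochastic matrix $P$, the function $v^\star$ can be computed with high probability to uniform error $\varepsilon\le RH$ in time $\operatorname{nnz}(P)\log^{O(1)}(nRH/\varepsilon)$.*

The learning results below do not use this solver.

## 5. Multigrid Temporal Difference Learning

We now carry out step 2 from data. Throughout Sections 5.1 and 5.2, an evaluation problem is fixed and $\tau$ denotes any upper bound on the maximal hitting time. We also assume weights $\hat q$ with $q\le\hat q\le16q$, which Section 5.3 obtains by counting visits. Every call to a procedure uses a fresh stretch of the trajectory.

### 5.1 The RankMGTD cycle

The cycle has an integer parameter $M\ge1$. Let

$$m=\lceil24(1+\ln n)\rceil,\qquad\hat\kappa=\sum_x\hat q(x)(1-\beta(x)),\qquad W=16M\min\{1,2\tau\hat\kappa\}.$$

**Table 2: RankMGTD**

> 1. **Rank:** draw a uniformly random ordering $x_1,\dots,x_n$.
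> 2. **Coarsest level:** wait for $x_1$. From then on keep a trace with $z_t=1$ at visits to $x_1$ and $z_t=\beta(s_{t-1})z_{t-1}$ otherwise. At the first return to $x_1$ by which $\sum z_t(1-\beta(s_t))\ge W$, set
> $$\hat v(x_1)=\frac{\sum z_tg_t}{\sum z_t(1-\beta(s_t))}.$$
> 3. **Sweep** $M$ times, keeping the ordering and $\hat v(x_1)$:
>    - Whenever no excursion is in progress and the current state $x_k$, $k\ge2$, has fewer than $m$ records, follow the trajectory until it enters $\mathcal C_{k-1}$. Record the discounted reward $Y$, the total discount $Z$ and the end state $y$.
>    - When all these states have $m$ records, set $\hat v(x_k)$ to the average of $Y+Z\hat v(y)$, for $k=2,\dots,n$ in turn. Discard the records.
> 4. **Return** the average of the $M$ resulting vectors.

In terms of eligibility traces, the trace of a state is cut as soon as a coarser state is visited.

**Proposition 1.** *RankMGTD uses $O(M\tau\log^2n)$ transitions in expectation. For every positive semidefinite quadratic form $Q$, its error $e=\hat v-v$ satisfies*

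$$\mathbb E\,\overline{\Gamma e}\le\bar\rho/M,\qquad\mathbb E\,Q(e)\le Q_{\max}\,\bar\rho .$$

**Proof.** Recorded excursions start at stopping times and do not overlap. We may therefore generate them independently in advance, given the ordering, and insert each into the trajectory when it is requested. Write $\mathbb E'$ for expectation given the ordering.

Put $\tilde c_1=c_1\min\{1,2\tau c_1\}$, and $\tilde c_k=c_k$ for $k\ge2$. Lemma 2(a,b), (1) and (3) give

$$\overline{\Gamma h_k}\le2\tilde c_k,\qquad Q(h_k)\le4\tilde c_kQ_{\max}. \tag{9}$$

Expand the error of one sweep as $\sum_k\xi_kh_k$, and let $b_k=\tilde c_k\,\mathbb E'\xi_k^2$.

*The coarsest level.* Telescoping along each loop from $x_1$ to $x_1$ gives

$$\xi_1=\frac{\sum z_t\eta_t}{\sum z_t(1-\beta(s_t))}.$$

One loop has mean length $1/q(x_1)$. Its contribution to the numerator has mean zero and variance at most $\bar\rho/q(x_1)$. Its contribution to the denominator is one minus its total discount. This lies in $[1-\gamma,1]$ and has mean $1/A^{-1}(x_1,x_1)=c_1/q(x_1)$.

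Consider the step at which the denominator first reaches $W$. From that step on, the loop has expected local time at most $2\tau$ at each state. It thus adds at most $\min\{1,2\tau\kappa\}\le W$ to the denominator in expectation. By Wald's identity, the expected number of loops is at most $2Wq(x_1)/c_1$.

Wald's second identity now gives $\mathbb E'\xi_1^2\le2\bar\rho/(c_1W)$. Since $c_1\le\kappa\le\hat\kappa$, we obtain $b_1\le\bar\rho/(8M)$. By Lemma 2(b), the expected duration of step 2 is at most $\tau+2W(1/\kappa+2\tau)=O(M\tau)$.

*The finer levels.* The function $e_{k-1}=\sum_{j<k}\xi_jh_j$ equals the error on $\mathcal C_{k-1}$ and satisfies $Ae_{k-1}=0$ elsewhere. Let $z_t$ be the discount accumulated since the start of an excursion. Then $\xi_k$ is the average, over the $m$ excursions from $x_k$, of

$$\sum_tz_t\big[\eta_t+\beta(s_t)e_{k-1}(s_{t+1})-e_{k-1}(s_t)\big].$$

Given the coarser levels, the summands are martingale differences. So the $\xi_k$ are orthogonal under $\mathbb E'$. The conditional variance of $\xi_k$ is at most $\frac2m\langle G^{(k)}(x_k,\cdot),\rho+\Gamma e_{k-1}\rangle$. By (4),

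$$b_k\le\frac2m\Big\langle\pi_k,\ \rho+\sum_{j<k}(\mathbb E'\xi_j^2)\,\Gamma h_j\Big\rangle .$$

We now use the random ordering. The function $(\mathbb E'\xi_j^2)\Gamma h_j$ depends only on $x_1,\dots,x_j$. Given these states and the set $\mathcal C_k$, the state $x_k$ is uniform among $k-j$ candidates, whose entrance probabilities sum to at most one. Thus $\mathbb E[\pi_k(x)\mid x_1,\dots,x_j]\le1/(k-j)$ for $0\le j<k$. By (9),

$$\mathbb Eb_k\le\frac2m\Big(\frac{\bar\rho}k+2\sum_{j<k}\frac{\mathbb Eb_j}{k-j}\Big).$$

Summing over $k$ shows that $b=\sum_{k\ge2}\mathbb Eb_k$ satisfies $b\le\frac1{12}(\frac54\bar\rho+2b)$. Hence $b\le\bar\rho/8$.

Coefficients with $k\ge2$ from different sweeps are also orthogonal, so averaging divides their contribution by $M$. Since $\mathbb Eb_1+b/M\le\bar\rho/(4M)$, both error bounds follow from (9).

*The duration of a sweep.* Let $\mathcal B(x)$ be the total local time at $x$ inside recorded excursions. If the last excursion starts at $x$, then every visit to $x$ during the sweep lies in a recorded excursion. By Lemma 1, the expected duration is at most $2\,\mathbb E\max_x\mathcal B(x)+2\tau\ln2n$.

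By (4) with $\beta\equiv1$, the local time $X$ at $x$ in one excursion from $x_k$ has mean at most $2\tau\pi_k(x)$. Given $X>0$, the number of visits is geometric with mean at most $2\tau q(x)$. A geometric variable $\nu$ satisfies $\mathbb Ee^{\theta\nu}\le1+2\theta\,\mathbb E\nu$ whenever $0\le\theta\,\mathbb E\nu\le1/2$. So $\mathbb E'e^{X/(4\tau)}\le1+\pi_k(x)$. Independence and Jensen's inequality give

$$\mathbb E'\max_x\mathcal B(x)\le4\tau\Big(\ln n+m\max_x\sum_k\pi_k(x)\Big).$$

List the states in the order in which the reversed chain from $x$ first visits them. Then $\sum_k\pi_k(x)$ is the expected number of running minima of the rank along this list. For a fixed list and a random ranking, that number is a sum of independent Bernoulli$(1/i)$ variables, $i=1,\dots,n$. Jensen's inequality gives $\mathbb E\,2^{\sum_k\pi_k(x)}\le n+1$, and hence

$$\mathbb E\max_x\sum_k\pi_k(x)\le\log_2\big(n(n+1)\big).$$

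A sweep therefore takes $O(\tau\log^2n)$ transitions in expectation. □

### 5.2 The W-cycle

Proposition 1 bounds the error by the average noise $\bar\rho$. To reach the sharper quantity $V(\rho)$, we correct the estimate using residual rewards. Given a budget $T$, set

$$d=\lceil\sqrt{\log_2T}\rceil,\qquad M=8^{d+1},\qquad L=\frac T{11M},$$

and assume that

$$T\ge(88M)^2\,\tau. \tag{10}$$

Condition (10) holds for all $T\ge\tau\,2^{C\sqrt{\log2\tau}}$, where $C$ is an absolute constant. In this subsection we take the upper bound $\tau$ to be $T/(88M)^2$, so the algorithm need not know the hitting time.

**Table 3: The W-cycle**

> $\mathsf W_0$ is RankMGTD. For $j=0,\dots,d$, the procedure $\mathsf W_{j+1}$ is:
>
> 1. **Pre-solve:** run $\mathsf W_j$ to obtain $v'$.
> 2. **Sample the residual:** for each $x$, let $\hat r(x)$ be the average of $g_t+\beta(x)v'(s_{t+1})-v'(x)$ over the next $\lceil L'\hat q(x)\rceil$ visits to $x$. All states are sampled concurrently. Here $L'=L$ for $j<d$, and $L'=T$ for $j=d$.
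> 3. **Correct:** run $\mathsf W_j$ with rewards $\hat r(s_t)$ to obtain $v''$. Return $v'+v''$.

**Proposition 2.** *Under (10), $\mathsf W_{d+1}$ uses $O(T)$ transitions and operations in expectation, and $O(n\log T)$ memory. Its error satisfies*

$$\max_s\mathbb E\,e(s)^2\le365\,V(\rho)/T .$$

**Proof.** There are $2^{d+1}$ calls to RankMGTD. Their expected total length is $O(2^dM\tau\log^2n)=O(T)$, because $\log_2n\le d^2$. By Lemma 1, a residual step has expected length $O(L'+\tau\log n)$. One such step has $L'=T$, and fewer than $2^{d+1}$ have $L'=L$. The work in each sweep or residual step is proportional to its length. Memory consists of one sweep's records and $O(d)$ vectors.

*A quadratic form that absorbs bootstrapping noise.* For a form $Q$, let $\varphi_Q(\rho)=\sum_yq(y)\rho(y)Q(G_y)$. Fix a state $s$ and define

$$Q_0(u)=u(s)^2,\qquad Q_{i+1}(u)=\varphi_{Q_i}(\Gamma u),\qquad Q=\sum_{i\ge0}(64\tau)^{-i}Q_i .$$

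Lemma 2(b) gives $(Q_{i+1})_{\max}\le4\tau(Q_i)_{\max}$, so the series converges by (1). Lemma 2(c) gives $\varphi_{Q_i}(\rho)=\varphi_{Q_0}(F^i\rho)\le(32\tau)^iV(\rho)$. Writing $\varphi=\varphi_Q$, we conclude that

$$\varphi(\Gamma u)\le64\tau\,Q(u),\qquad\varphi(\rho)\le2V(\rho),\qquad Q_{\max}\le2G_{\max}^2. \tag{11}$$

*Induction.* Put $\theta=1/M$, $\omega=64\tau/L=\theta/11$ and $\epsilon_j=(8\theta)^jQ_{\max}$. We claim that for $j\le d$ and every reward process, the error of $\mathsf W_j$ satisfies

$$\mathbb E\,\overline{\Gamma e}\le\theta\bar\rho,\qquad\mathbb E\,Q(e)\le8\varphi(\rho)/L+\epsilon_j\bar\rho. \tag{12}$$

Proposition 1 gives the case $j=0$. Assume (12) for $j$, consider $\mathsf W_{j+1}$, and let $e'=v'-v$.

Successive visits to the various states yield independent samples of the reward and next state. Hence $\hat r=-Ae'+\zeta$, where, given the past, the $\zeta(x)$ are independent and centered, with

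$$\operatorname{Var}\zeta(x)\le\frac{2(\rho+\Gamma e')(x)}{L'q(x)}.$$

Put $y=A^{-1}\zeta=\sum_xq(x)\zeta(x)G_x$. The problem in step 3 has value $w=y-e'$ and noise profile $\Gamma w$. If $e''=v''-w$, the final error is $e=y+e''$.

By Lemma 2(b), $\mathbb E\overline{\Gamma y}\le8\tau(1+\theta)\bar\rho/L\le\theta\bar\rho/4$. As $y$ is conditionally centered, $\mathbb E\overline{\Gamma w}\le2\theta\bar\rho$. Applying (12) conditionally to step 3 gives

$$\mathbb E\overline{\Gamma e}\le\theta\bar\rho/2+4\theta^2\bar\rho\le\theta\bar\rho.$$

Next let $X=\mathbb EQ(e')$ and $Y=\mathbb EQ(y)$. By (11) and (12),

$$Y\le2\varphi(\rho)/L'+2\omega X,\qquad\mathbb EQ(e'')\le8\omega(X+Y)+2\theta\epsilon_j\bar\rho .$$

Since $16\omega\le1$, we get $\mathbb EQ(e)\le2Y+2\,\mathbb EQ(e'')\le3Y+16\omega X+4\theta\epsilon_j\bar\rho$. Substituting the bounds on $Y$ and $X$ yields

$$\mathbb EQ(e)\le\Big(\frac6{L'}+\frac{176\,\omega}L\Big)\varphi(\rho)+\epsilon_{j+1}\bar\rho. \tag{13}$$

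For $L'=L$ this completes the induction, because $176\omega\le2$.

*The outermost step.* Apply (13) with $j=d$ and $L'=T$. We have $\omega/L=1/T$ and $(8\theta)^d=8^{-d^2}\le T^{-3}$. By (11) and Lemma 2(c),

$$\mathbb E\,e(s)^2\le\frac{364\,V(\rho)}T+\frac{128\,\tau^2V(\rho)}{T^3}\le\frac{365\,V(\rho)}T. \qquad\square$$

### 5.3 The StopMGTD algorithm

From here on, $\tau$ is again the true maximal hitting time. The full algorithm receives $\gamma$, $f$, $R$, the precision floor $\varepsilon_0$, a budget $T$ and a confidence parameter $\delta\in(0,1)$.

**Table 4: StopMGTD**

> 1. **Count:** observe $\lceil4T\ln(8n/\delta)\rceil$ transitions, and let $\hat q$ be four times the empirical distribution.
> 2. **Run Table 1**, computing $\tilde u$ in round $j$ as follows:
>    - Form the evaluation problem with discounts $\beta=\gamma(1-p)$ and rewards $p(s_t)(u_j(s_t)+\mu_j)+(1-p(s_t))g_t$.
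>    - Run $\mathsf W_{d+1}$ on it $k$ times, where $k$ is the least odd integer at least $8\ln(2nJ/\delta)$. Abort any run, with output zero, that exceeds eight times the bound on expected length in Proposition 2.
>    - Let $\tilde u$ be the statewise median of the outputs.

The next lemma links the two halves of the algorithm. It shows that the variance of each evaluation problem shrinks at the same rate as the square of the accuracy required of it.

**Lemma 4.** *Suppose that (7) holds in round $j$, and put $\mu=\mu_j$. For every $\varepsilon>0$, the noise profile $\rho$ of that round satisfies*

$$V(\rho)\le2N(\varepsilon)\big(\varepsilon+(\ell+2)\mu\big)^2+32\tau(\ell+7)^2\mu^2 .$$

**Proof.** The value of the evaluation problem is $u_j^+$. Put $w=v^\star-u_j^+$. By Lemma 3 and (8), $w\le(\ell+1)\mu$. Also

$$\rho\le2(1-p)^2\sigma^2+2\Gamma w.$$

Since $V$ is monotone and subadditive, we may treat the two terms separately.

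Consider the rule that stops at each visit to $x$ with probability $p(x)$. From initial state $s$, its occupation measure is

$$D(x)=A^{-1}(s,x)(1-p(x))=(A_0+K)^{-1}(s,x),$$

and its value function is $v^p=(A_0+K)^{-1}(r+Kf)$. With $z=(f-u_j)/\mu$,

$$(A_0+K)(u_j^+-v^p)=\frac\mu He^z(1-z)\le\frac\mu H .$$

Thus $u_j^+-v^p\le\mu$, and the rule has $\Delta\le(\ell+2)\mu$ from every state. By (5),

$$V\big((1-p)^2\sigma^2\big)\le N(\varepsilon)\big(\varepsilon+(\ell+2)\mu\big)^2.$$

For the second term, (7) and Lemma 3 give $u_j\le v^\star+2\mu$. Hence

$$(A_0+K)w=(A_0v^\star-r)+K(v^\star-u_j-\mu)\ge-3\mu K .$$

It follows that $|(A_0+K)w|\le(A_0+K)w+6\mu K$. Since $A_0+K=(I+K)A$,

$$A^{-1}|Aw|=(A_0+K)^{-1}|(A_0+K)w|\le w+6\mu\le(\ell+7)\mu .$$

Lemma 2(d) now gives $V(\Gamma w)\le16\tau(\ell+7)^2\mu^2$. □

**Theorem 3.** *There is an absolute constant $C$ such that the following holds for every stopping problem of Section 3 and every initial state. Let $\varepsilon\ge\varepsilon_0$, and suppose that*

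$$T\ \ge\ C\ell^2\big(N(\varepsilon)+\tau\big)+\tau\,2^{C\sqrt{\log2\tau}}.$$

*Then the output $\hat v$ of StopMGTD satisfies $\|\hat v-v^\star\|_\infty\le\varepsilon$ with probability at least $1-\delta$. The algorithm uses $O(T\ell^2\log(n\ell/\delta))$ transitions and the same order of operations, and stores $O(n\log(\ell T/\delta))$ numbers. It is not given $\varepsilon$, $N(\varepsilon)$ or $\tau$.*

**Proof.** For large $C$, condition (10) holds. The resource bounds follow from the abort rule, Proposition 2 and linear-time selection of medians.

Let $T_0$ be the length of the counting phase. By the two exponential bounds in Lemma 1, all local times lie in $[T_0/4,4T_0]$, except with probability at most $4ne^{-T_0/(4\tau)}\le\delta/2$. Condition on this event. It gives $q\le\hat q\le16q$.

Consider a round with $44\ell\mu_j>\varepsilon$, all of whose predecessors were accurate. Then (7) holds, and Lemma 4 gives $V(\rho)=O(\ell^2\mu_j^2(N(\varepsilon)+\tau))$. For large $C$, Proposition 2 bounds the mean squared error of an unaborted run by $\mu_j^2/800$ at every state.

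Fix a state and condition on the past. By Markov's inequality, a run errs there by more than $\mu_j/10$ with probability at most $1/8$. It is aborted with probability at most $1/8$. By the Azuma–Hoeffding inequality, the median errs by more than $\mu_j/10$ with probability at most $e^{-k/8}\le\delta/(2nJ)$.

A union bound over states and rounds shows that every round with $44\ell\mu_j>\varepsilon$ is accurate, except with probability $\delta/2$. Theorem 2 completes the proof. □

The sample size in Theorem 3 matches the lower bound of Theorem 1 up to logarithms and a factor $\tau^{o(1)}$ on the hitting-time term.

## 6. Illustrative Examples

Suppose that there are no running rewards and that $0\le f\le1$, as in the exercise of an option. Take $\beta\equiv\gamma$. Then $\sigma^2=\Gamma v^\star$, $A_0v^\star\ge0$ and $0\le v^\star\le1$. Every rule has $D\le A_0^{-1}(s,\cdot)$, so Lemma 2(d) gives

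$$N(\varepsilon)\le16\tau/\varepsilon^2$$

for every chain and every discount factor.

For the simple random walk on a two-dimensional square torus with $n$ states, $\tau=O(n\log n)$. With $H=n$, StopMGTD needs $\tilde O(n/\varepsilon^2+n^{1+o(1)})$ transitions and operations. The general Q-learning guarantee quoted in Section 1 is of order $n^5/\varepsilon^2$ here.

That comparison is between upper bounds. For an actual separation, take the deterministic cycle $s_{t+1}=s_t+1\pmod n$, with $H=n$ and $f$ the indicator of one state. Then $v^\star\ge1/e$ everywhere. One-step Q-learning started from zero extends the support of its estimate by at most one state per lap, whatever its gains. It needs $\Omega(n^2)$ transitions to reach uniform error below $1/e$. In this example $N(\varepsilon)=0$ and $\tau=n-1$, so StopMGTD needs $n^{1+o(1)}$.

## 7. Concluding Remarks

Multigrid TD does not need a model in order to build its hierarchy. A random ranking works on every chain, because the trajectory itself samples the ideal interpolation. Combined with continuation, this gives nearly optimal learning of stopping problems at a cost linear in the sample budget.

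The results have limits. They concern lookup tables, and the proofs do not extend to general basis functions. The constants are large, and we make no claim about practical performance. The lower bound is proved for Gaussian noise. We do not know whether the factor $2^{C\sqrt{\log2\tau}}$, which comes from the W-cycle, can be made polylogarithmic.

The continuation argument relies on the fact that a trajectory stops at most once, which is why $(A_0+K)^{-1}K$ has row sums at most one. It remains to determine which larger classes of Markov decision processes admit a comparable reduction to few linear problems.
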